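\documentclass[prl,aps,onecolumn,amsmath,amssymb]{revtex4-2}

\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\Pf}{\mathop{\mathrm{Pf}}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}

\begin{document}

\title{Limits of the determinantal description of resonances in quantum chaotic scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For systems with broken time-reversal invariance, Fyodorov and Khoruzhenko expressed all correlation functions of resonances as determinants of one kernel. We determine how far such a description extends to the two time-reversal invariant classes. We work in the bulk scaling limit of the Gaussian ensembles, with a fixed number of open channels and arbitrary fixed couplings. In the orthogonal class the description fails for every number of channels. Already the four-point function is neither a determinant of a scalar kernel nor a Pfaffian of a $2\times2$ kernel, and no kernel of larger fixed size generates all the correlation functions. In the symplectic class the resonances are never determinantal. They are Pfaffian if and only if a single channel is open, and in that case we find the kernel. Our method is a lower bound on the rank of a matrix of correlation functions.
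\end{abstract}

\maketitle

The energy levels of a closed chaotic system are modelled by one of Dyson's three ensembles: orthogonal, unitary or symplectic, labelled by $\beta=1,2,4$. In each of them a single two-point kernel generates all correlation functions. They are determinants for $\beta=2$, where time-reversal invariance is broken, and Pfaffians for $\beta=1,4$, where it is preserved \cite{Mehta}.

When the system is coupled to $M$ open channels, its levels turn into resonances. Up to complex conjugation these are the eigenvalues of $J=H+i\Gamma$, where $H$ is the $N\times N$ random Hamiltonian and $\Gamma\ge0$ has rank $M$ \cite{VWZ,FS}. Fyodorov and Khoruzhenko \cite{FK} found that for $\beta=2$ the determinantal structure survives the opening. For any fixed $M$ and any couplings, the $n$-point functions of the resonances tend to $n\times n$ determinants as $N\to\infty$. By analogy with closed systems one could hope for Pfaffian formulae in the other two classes.

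Much less is known there. The available results include (i) the joint density of all resonances for one channel, first for $\beta=1$ \cite{SZ} and later for all $\beta$ \cite{Kozhan,KK}, (ii) the mean density for $\beta=1$ and any fixed $M$ \cite{SFT}, and (iii) the one-channel scaling limit of circular models, described as the zero set of a random analytic function \cite{LV}. Reference \cite{FSav} is a recent review. For Gaussian complex symmetric and self-dual matrices the joint eigenvalue densities have recently been found \cite{XCR}, and they are not products of pair interactions \cite{Kaw}. The algebraic restrictions obeyed by Pfaffian processes on finite sets were studied in \cite{BR}. These results do not decide whether the limiting resonance correlations are Pfaffian. Such a structure may emerge only as $N\to\infty$, as the determinantal one does in \cite{FK}, and to exclude it one has to exclude every possible kernel.

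In this paper we settle the question for every fixed $M$. We first introduce a rank that is small whenever a kernel exists. We then show that a small cluster of $n$ narrow resonances is governed by an $n\times n$ matrix model which does not depend on the couplings. Finally, we bound the rank of that model from below by moving some of its eigenvalues to the real axis.

Let $\beta=1$ or $4$, and let $\mathbb F$ denote the real numbers or the quaternions, respectively. Quaternion matrices are regarded as complex matrices of twice the size. All spectra below are then doubly degenerate. We count each Kramers pair of eigenvalues or channels once, and understand $\tr$ and $\det$ accordingly. We take $H$ Hermitian over $\mathbb F$ with density proportional to $\exp(-\frac{\beta N}{4}\tr H^2)$, and $\Gamma=V\boldsymbol\gamma V^\dagger$. Here $V$ is a nonrandom $N\times M$ isometry over $\mathbb F$, while $M\ge1$ and $\boldsymbol\gamma=\diag(\gamma_1,\dots,\gamma_M)>0$ do not depend on $N$.

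Fix $E\in(-2,2)$, put $\nu=\sqrt{4-E^2}/2\pi$, and write the eigenvalues of $J$ as $E+z/(\pi\nu N)$ with $z=x+iy$. We show below that the points $z$ converge in law to a point process in the upper half-plane. Its correlation function $R_n$ is the density of its $n$th factorial moment measure. (We need not check that this measure has no singular part, and $R_n$ may be read as the density of the absolutely continuous part.) Identities involving $R_n$ are understood almost everywhere.

Take $L$ points $z_1,\dots,z_L$ and $2^L$ further points $\zeta_a$, write $z_S=(z_j)_{j\in S}$, and form the square matrix
\begin{equation}\label{mat}
\big[R_{|S|+1}(\zeta_a,z_S)\big],\qquad 1\le a\le 2^L,\quad S\subset\{1,\dots,L\}.
\end{equation}
Let $D(L)$ be the largest rank it attains on a set of positive Lebesgue measure.

Suppose that $R_n=\det[k(z_j,z_l)]$ for all $n$, with an arbitrary scalar kernel $k$. Expand along the row and column that contain $\zeta$. This shows that every column of (\ref{mat}), as a function of $\zeta$, is a linear combination of $k(\zeta,\zeta)$ and the products $k(\zeta,z_j)k(z_l,\zeta)$. If instead $R_n=\Pf[k(z_j,z_l)]$ with a $2\times2$ kernel, expand along the two rows that contain $\zeta$. The columns are now combinations of $k_{12}(\zeta,\zeta)$ and the $2\times2$ minors of the $2\times2L$ matrix $[k(\zeta,z_j)]_j$. Hence
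\begin{equation}\label{upper}
D(L)\le L^2+1\quad\text{(determinantal)},\qquad D(L)\le 2L^2-L+1\quad\text{(Pfaffian)}.
\end{equation}

We prove the following statements, for every $E\in(-2,2)$ and every $\boldsymbol\gamma>0$.

(A) \emph{If $\beta=1$, then $D(L)=2^L$ for all $M$ and $L$. Moreover, for no $n\ge1$ is there a representation}
\begin{equation}\label{rep}
R_{n+1}(z_0,z_1,\dots,z_n)=\sum_{s}f_s(z_0,z_{S_s})\,h_s(z_1,\dots,z_n)
\end{equation}
\emph{with finitely many terms, arbitrary functions $f_s,h_s$, and proper subsets $S_s$ of $\{1,\dots,n\}$.}

(B) \emph{If $\beta=4$, then $D(L)\ge2L^2-O(L)$, so the process is not determinantal. If also $M\ge2$, then $D(L)\ge4L^2-O(L)$, so it is not Pfaffian.}

(C) \emph{If $\beta=4$ and $M=1$, the process is Pfaffian. With $g=(\gamma_1+\gamma_1^{-1})/(2\pi\nu)$ and $(\xi_1,\dots,\xi_{2n})=(z_1,\bar z_1,\dots,z_n,\bar z_n)$,}
\begin{equation}\label{pf}
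R_n=e^{-4g\sum_jy_j}\,\Pf\left[\frac{4}{\pi i}\int_0^1\!dt\;\frac{g^2-t^2}{t}\,\sin 2t(\xi_a-\xi_b)\right]_{a,b=1}^{2n}.
\end{equation}

The second part of (A) follows from the first. If (\ref{rep}) held, the $\binom Ln$ columns of (\ref{mat}) with $|S|=n$ would lie in the span of $O(L^{n-1})$ vectors. For large $L$ they would be linearly dependent.

In each term of a determinant with $k\times k$ blocks, or of a Pfaffian with $2k\times2k$ blocks, the point $z_0$ is linked to at most $2k$ other points. For $\beta=1$ any such formula for $R_{n+1}$ therefore needs
\begin{equation}
k\ge n/2,
\end{equation}
even if the kernel may depend on $n$. In particular, $R_4$ is not an ordinary determinant or Pfaffian. By (\ref{rep}) it is not a permanent or an $\alpha$-determinant either, nor a finite sum of such expressions. Bounding the size of a formula by the rank of a matrix of its values is an idea we borrow from algebraic complexity theory \cite{Nisan}.

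We begin the proofs by identifying the limit process. The rescaled levels of $H$ near $E$ converge to the sine process $\{\lambda_j\}$ of class $\beta$ and density $1/\pi$. So do the points $\lambda_j$ defined by the eigenvalues $e^{2i\lambda_j/N}$ of a matrix $U$ from the circular ensemble of the same class \cite{Mehta}. Attach to the levels independent standard Gaussian vectors $w_j\in\mathbb F^M$, with $\langle w_jw_j^\dagger\rangle=1$, and put
\begin{equation}\label{K}
K(z)=\lim_{\ell\to\infty}\sum_{|\lambda_j|<\ell}\frac{w_jw_j^\dagger}{z-\lambda_j},\qquad \Theta=\frac{1-iK}{1+iK}.
\end{equation}
With $q=e^{2iz/N}$ we claim that, in law and locally uniformly in the upper half-plane,
\begin{equation}\label{conv}
V^\dagger\Big(E+\frac{z}{\pi\nu N}-H\Big)^{-1}V\to\frac E2+\pi\nu K(z),\qquad V^\dagger\frac{U+q}{U-q}V\to iK(z).
\end{equation}

In both ensembles the eigenvectors are Haar distributed and independent of the eigenvalues. Their images under $V^\dagger$ can thus be realized as $\Sigma^{-1/2}w_j$, where $\Sigma=\sum_{j\le N}w_jw_j^\dagger=N(1+o(1))$. The terms with $|\lambda_j|<\ell$ then converge for each $\ell$. For the others we use the bound of Najnudel and Vir\'ag \cite{NV1}: in both ensembles, uniformly in $N$, the number of levels in an interval of rescaled length $t$ has mean square deviation $O(\log(2+t))$ from its semicircular or uniform value. Replacing $w_jw_j^\dagger$ by its mean in these terms costs $O(\ell^{-1/2})$ in $L^2$. Replacing their sum by an integral costs $O(\ell^{-1}\sqrt{\log\ell})$, by summation by parts. As $N\to\infty$ and then $\ell\to\infty$, the integral contributes $E/2$ in the first case and $0$ in the second. This proves (\ref{conv}), and shows that the limit in (\ref{K}) exists in probability. We take it along a fixed sequence of $\ell$ for which it exists almost surely.

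The function $K$ is meromorphic, Hermitian on the real axis, and satisfies $\im K\le0$ above it. Thus $\Theta$ is an analytic contraction in the closed upper half-plane, unitary on the real axis. The determinant identity for finite-rank perturbations, Eq.~(\ref{conv}) and Hurwitz's theorem show that the resonances converge to the roots of
\begin{equation}\label{roots}
\det(K(z)+A)=0,\qquad A=\frac{E/2+i\boldsymbol\gamma^{-1}}{\pi\nu}.
\end{equation}
Equivalently, $\det(\Theta(z)-r)=0$, where $r=(1+iA)(1-iA)^{-1}$ is diagonal and $\|r\|<1$. The last determinant has no real zeros, so it does not vanish identically.

The circular model supplies a symmetry, which is known in scattering theory \cite{BFB}; see also \cite{NV2} for $M=1$. Let $P=VV^\dagger$ and $P^\perp=1-P$. By the resolvent identity, the function which converges to $\Theta$ in the second part of (\ref{conv}) is
\begin{equation}\label{thetaN}
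\Theta_N=-qV^\dagger(U-qP^\perp)^{-1}V.
\end{equation}
The map $U\mapsto e^{-i\phi P/2}Ue^{-i\phi P/2}$ preserves the circular ensemble and multiplies $\Theta_N$ by $e^{i\phi}$. Let $K_\phi$ be related to $e^{i\phi}\Theta$ as $K$ is to $\Theta$, and $A_\phi$ to $e^{i\phi}r$ as $A$ is to $r$. Then $\im A_\phi>0$, and for each $\phi$
\begin{equation}\label{inv}
K_\phi\overset{\rm law}{=}K,\qquad\text{while the resonances are the roots of }\det(K_\phi+A_\phi).
\end{equation}
Averaging over $\phi$, a form of spectral averaging, will let us trace narrow resonances back to weakly coupled levels.

We also need the law of the remaining levels when $n$ of them are prescribed. Let $\Delta$ be the Vandermonde determinant, and let $\|\cdot\|$ denote the total variation of a measure. There are finite measures $Q_\lambda$ on configurations, indexed by $\lambda\in\mathbb R^n$, such that
\begin{equation}\label{palm}
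\Big\langle\sum_{j_1,\dots,j_n\ {\rm distinct}}f(\lambda_{j_1},\dots,\lambda_{j_n};{\rm rest})\Big\rangle=\int\! d\lambda\,|\Delta(\lambda)|^\beta\!\int\! f(\lambda;\cdot)\,dQ_\lambda,\qquad \|Q_\lambda-Q_{\lambda'}\|\le C|\lambda-\lambda'|,
\end{equation}
and $Q_0\ne0$.

To see this, single out $n$ eigenangles $\theta_j$ of the circular ensemble. The others are described by the ensemble of size $N-n$, weighted by $|\Delta(e^{i\theta})|^\beta\prod_j|X(\theta_j)|^\beta$, where $X$ is their characteristic polynomial on the unit circle. The normalizing factor is asymptotic to ${\rm const}\cdot N^{n-\beta n/2}$. Selberg's integral gives $\langle|X|^{n\beta}\rangle\sim{\rm const}\cdot N^{\beta n^2/2}$ \cite{KS}, so all powers of $N$ cancel when $\theta_j=2\lambda_j/N$. Bernstein's inequality in $L^{n\beta}$ and rotation invariance give $\langle|X'|^{n\beta}\rangle\le N^{n\beta}\langle|X|^{n\beta}\rangle$. By H\"older's inequality the finite-$N$ versions of $Q_\lambda$ are therefore bounded and Lipschitz in $\lambda$, uniformly in $N$. In particular, local level counts have bounded moments of every order. The left side of (\ref{palm}) thus converges for bounded continuous $f$ of compact support in $\lambda$. The Lipschitz bound then gives weak convergence for each $\lambda$, and it passes to the limit. This proves (\ref{palm}).

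It follows that the mean number of $k$-element sets of poles of $K$ with $|\lambda_j|\le C\rho$ and $|w_j|^2\le C\rho$ is, as $\rho\to0$,
\begin{equation}\label{small}
O(\rho^{a_k}),\qquad a_k=k+\tfrac12\beta k(k-1)+\tfrac12\beta Mk .
\end{equation}

Next we define the matrix model for a cluster. Let the $n\times n$ Hermitian matrix $h$ and the $n\times M$ matrix $W$, both over $\mathbb F$, be distributed according to Lebesgue measure. Denote by $p_n(z_1,\dots,z_n)$ the density of the eigenvalues of $h+iWW^\dagger$, and put $p_0=1$. Bounded spectra come from bounded pairs $(h,W)$, because
\[
\tr WW^\dagger=\sum_jy_j,\qquad \tr h^2=\re\sum_jz_j^2+\tr(WW^\dagger)^2 .
\]
Every spectrum in the upper half-plane occurs. Indeed, write $\prod_j(z-z_j)=P_0(z)-iP_1(z)$ with real polynomials $P_0,P_1$. By the Hermite--Biehler theorem $P_1/P_0=\sum_lv_l^2/(z-e_l)$ with real $e_l,v_l$. We may take $h=\diag(e_l)$, with $(v_l)$ as the only nonzero column of $W$. The characteristic polynomial depends polynomially on $(h,W)$. By Sard's theorem almost every spectrum is a regular value, and so the differential is surjective off an algebraic null set. Consequently $p_n$ exists, is locally integrable, and is positive almost everywhere.

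If $\alpha_1,\alpha_2$ are Hermitian over $\mathbb F$ and $\alpha_2>0$, a shift of $h$ and a linear change of $W$ show that
\begin{equation}\label{cov}
h+W(\alpha_1+i\alpha_2)W^\dagger\quad\text{has eigenvalue density}\quad(\det\alpha_2)^{-\beta n/2}p_n .
\end{equation}

We shall use twice the following change-of-variables principle. Let maps $F_\epsilon$ converge to $F$, locally in $C^1$, on an open set of full measure on which $F$ has surjective differential. Let densities $f_\epsilon$ converge to $f$ in $L^1$. Then the image of $f_\epsilon$ under $F_\epsilon$ converges in total variation to the image of $f$ under $F$. For the proof, approximate $f$ by a sum of continuous functions with small supports in that open set, complete $F$ to a diffeomorphism on each support, and change variables.

The main analytic step is the short-distance formula
\begin{equation}\label{short}
\epsilon^{2n-a_n}R_n(\epsilon z_1,\dots,\epsilon z_n)\to c_n\,p_n(z_1,\dots,z_n)\quad\text{in }L^1_{\rm loc}\text{ as }\epsilon\to0,\qquad0<c_n<\infty .
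\end{equation}
It says that $n$ close narrow resonances come from $n$ close weakly coupled levels. Most of the work lies in showing that nothing else contributes at this order.

For a real interval $I=[x_1,x_2]$ let $\omega(I)$ be the increment of $\frac1{2\pi}\arg\det\Theta$ along $I$, and put $\tau=(\arg\det\Theta)'$. We record three facts about these quantities.

First, the Pick kernel $i[1-\Theta(z)\Theta(z')^\dagger]/(z-\bar z')$ of an analytic contraction is positive semidefinite. At one real point this gives $-i\Theta'\Theta^\dagger\ge0$. The eigenphases $\vartheta_1,\dots,\vartheta_M$ of $\Theta$, which we choose analytic, are therefore nondecreasing. At the two points $\pm x$, with $x>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{pick}
\|\Theta(x)-\Theta(-x)\|\le Cx\,[\tau(x)+\tau(-x)].
\end{equation}

Second, the poles of $K_\phi$ are the points where $\vartheta_m+\phi=\pi$ modulo $2\pi$ for some $m$, and at such a pole $|w|^2=2/\vartheta_m'$. For almost every $\phi$ the number of poles in $I$ is
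\begin{equation}\label{count}
\omega(I)+\frac1{2\pi}\Big[\tr{\rm Arg}\big(e^{i\phi}\Theta(x_1)\big)-\tr{\rm Arg}\big(e^{i\phi}\Theta(x_2)\big)\Big],
\end{equation}
with the principal argument. It differs from $\omega(I)$ by at most $M$, and its average over $\phi$ equals $\omega(I)$. The poles with $|w|^2>s$ contribute at most $M|I|/(\pi s)$ to this average.

Third, the resonances are the zeros of the bounded analytic function $b=\det(\Theta-r)/\det(1-r^\dagger\Theta)$. On the real axis $|b|=1$ and $\arg b=\arg\det\Theta-2\psi(\Theta)$. Here $\psi(\Theta)=\im\tr\log(1-r^\dagger\Theta)$ is continuous on the unitary group and $|\psi|\le\pi M/2$. After dividing $b$ by any finite set of its Blaschke factors, we still have a function with nondecreasing argument. Hence
\begin{equation}\label{wind}
\omega(I)-\frac{\psi(\Theta(x_2))-\psi(\Theta(x_1))}{\pi}\ \ge\ \sum_j\int_I\frac{y_j\,dx}{\pi|x-z_j|^2},
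\end{equation}
where the sum runs over all resonances.

From the second fact we obtain, for each $k\ge1$,
\begin{equation}\label{rare}
{\rm Prob}\{\omega([-\rho,\rho])\ge k-\tfrac12\}=O(\rho^{a_k}).
\end{equation}
Indeed, on this event choose $I\subset[-\rho,\rho]$ with $\omega(I)=k-\frac12$. The number of poles of $K_\phi$ in $I$ with $|w|^2\le4M\rho$ is at most $k+M$, and its average over $\phi$ is at least $k-\frac34$. So it is at least $k$ for a fraction at least $1/(4M+4)$ of all $\phi$. Fubini's theorem, (\ref{inv}) and (\ref{small}) now give (\ref{rare}).

To prove (\ref{short}), fix a closed disc $\Omega$ in the open upper half-plane, and let $\mathcal N$ be the number of resonances in $\epsilon\Omega$. Put $\rho=\epsilon^\sigma$ with $a_n/a_{n+1}<\sigma<1$. Call a realization \emph{regular} if $\omega([-\rho,\rho])<n+\frac12$. For small $\epsilon$, Eq.~(\ref{wind}) gives $\mathcal N\le2\omega([-\rho,\rho])+2M$. By (\ref{count}), the right side is controlled by the number of levels in $[-1,1]$, so all moments of $\mathcal N$ are bounded. By (\ref{rare}) and H\"older's inequality, the irregular realizations contribute $o(\epsilon^{a_n})$ to $\langle\mathcal N^n\rangle$. Regular realizations have $\mathcal N\le n_0=2n+2M+1$.

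It therefore suffices to study $\mu_\epsilon$, the contribution of the event $\mathcal N\le n_0$ to the $n$th factorial moment measure of the points $z_j/\epsilon$ on $\Omega^n$. Let $\mathcal E(T,\phi)$ be the event that $K_\phi$ has at least $n$ poles with $|\lambda_j|\le T\epsilon$ and $|w_j|^2\le T^2\epsilon$. Let $\mu_{\epsilon,T,\phi}$ be the part of $\mu_\epsilon$ that comes from this event. We claim that
\begin{equation}\label{cover}
\Big\|\mu_\epsilon-\int_0^{2\pi}\frac{d\phi}{2\pi}\,\mu_{\epsilon,T,\phi}\Big\|\le\eta(T)\|\mu_\epsilon\|+o(\epsilon^{a_n}),\qquad\eta(T)\to0\text{ as }T\to\infty .
\end{equation}

Consider a regular realization with $\mathcal N\ge n$, and let $\epsilon$ be so small that $T\epsilon<\rho$. Since $\int_{-\rho}^\rho\tau\,dx\le\pi(2n+1)$, some $x_0\in[\sqrt T\epsilon,T\epsilon]$ satisfies $x_0[\tau(x_0)+\tau(-x_0)]\le C/\log T$. By (\ref{pick}) the values of $\Theta$ at the ends of $I=[-x_0,x_0]$ differ by $O(1/\log T)$. In the rest of this paragraph $o(1)$ refers to $T\to\infty$ and is uniform over such realizations. Each resonance in $\epsilon\Omega$ contributes $1-o(1)$ to the right side of (\ref{wind}), so $\omega(I)\ge n-o(1)$. By continuity of eigenvalues, the modulus of the bracket in (\ref{count}) has average $o(1)$ over $\phi$. Thus $K_\phi$ has at least $n$ poles in $I$, except for a fraction $o(1)$ of all $\phi$. A pole in $I$ with $|w|^2>T^2\epsilon$ occurs only for a fraction $O(1/T)$. Hence $\mathcal E(T,\phi)$ fails only for a fraction $o(1)$ of all $\phi$, which proves (\ref{cover}).

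We now compute $\mu_{\epsilon,T,\phi}$ for fixed $T$ and $\phi$. Its mass is at most $C_T\epsilon^{a_n}$ by (\ref{small}). By (\ref{inv}) we may use $K$ in place of $K_\phi$. We may also replace the indicator of $\mathcal E(T,\phi)$ by the number of $n$-element sets of poles that obey its conditions, since the error is $O(\epsilon^{a_{n+1}})$. Apply (\ref{palm}) and substitute $\lambda_j=\epsilon\tilde\lambda_j$ and $w_j=\sqrt\epsilon\,\tilde w_j$. This produces the factor $\epsilon^{a_n}$. With an error $O(\epsilon^{a_n+1})$ we can replace $Q_\lambda$ by $Q_0$, and the Gaussian density of each $w_j$ by its value at zero.

The other poles contribute to (\ref{K}) a meromorphic function $B(z)$ which is regular at $0$. This holds $Q_\lambda$-almost surely for almost every $\lambda$, and so also for $Q_0$, by the Lipschitz bound. Let $\Lambda=\diag(\tilde\lambda_j)$, and let $W$ have rows $\tilde w_j^\dagger$. The equation for a resonance at $\epsilon z$ becomes
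\[
\det\big[z-\Lambda+W\big(A_\phi+B(\epsilon z)\big)^{-1}W^\dagger\big]=0 .
\]
For fixed $B$ and small $\epsilon$ it has exactly $n$ roots in a large disc. They converge to the eigenvalues of $\Lambda+W(\alpha_1+i\alpha_2)W^\dagger$, where $\alpha_1+i\alpha_2=-(A_\phi+B(0))^{-1}$ and $\alpha_2>0$. The convergence is $C^1$ in $(\Lambda,W)$ wherever these eigenvalues are simple.

By the change-of-variables principle and dominated convergence in $B$, the measure $\epsilon^{-a_n}\mu_{\epsilon,T,\phi}$ has a limit $\mu_{T,\phi}$ in total variation. The measure $|\Delta(\tilde\lambda)|^\beta d\tilde\lambda\,dW$ is, up to a constant, $dh\,dW$ written in the eigenbasis of $h$. So by (\ref{cov}), $\mu_{T,\phi}$ increases with $T$ to $c(\phi)p_n$, where $c(\phi)\in(0,\infty]$ is a constant times the $Q_0$-integral of $\langle(\det\alpha_2)^{-\beta n/2}\rangle$.

Using (\ref{cover}) for one $T$ with $\eta(T)\le\frac12$ gives $\|\mu_\epsilon\|=O(\epsilon^{a_n})$. Since $\mu_{\epsilon,T,\phi}\le\mu_\epsilon$, the numbers $c(\phi)$ are bounded. Letting $\epsilon\to0$ and then $T\to\infty$ in (\ref{cover}) proves (\ref{short}), with $c_n$ equal to the average of $c(\phi)$.

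We do not need a closed form of $p_n$. It is enough to know what happens when one eigenvalue approaches the real axis. For $n\ge0$, as $\delta\to0$,
\begin{equation}\label{edge}
\delta^{1-\beta M/2}\,p_{n+1}(x+i\delta y,z_1,\dots,z_n)\to c_n'\,y^{\beta M/2-1}\,p_n(z_1,\dots,z_n)\prod_{j=1}^n|x-z_j|^\beta
\end{equation}
in $L^1_{\rm loc}$, with $c_n'>0$.

To prove this, confine $x+iy$ and the $z_j$ to $\Omega$. The contributing pairs $(h,W)$ are bounded. As $\delta\to0$ they accumulate on a compact set of pairs for which $h+iWW^\dagger$ has one real eigenvalue $x$ and $n$ eigenvalues in $\Omega$. Take such a pair. An eigenvector $v$ belonging to $x$ obeys $v^\dagger WW^\dagger v=0$, so $W^\dagger v=0$ and $hv=xv$. On the orthogonal complement of this eigenspace, the polynomial $t\mapsto\det(x-h-tWW^\dagger)$ is nonzero at $t=i$. Hence $x$ is a simple eigenvalue of $h_t=h+tWW^\dagger$ for some real $t$.

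Near the chosen pair we use the following coordinates, in a locally chosen frame: this eigenvalue $a$ of $h_t$, its eigenline $e$, the restriction $h'$ of $h_t$ to $e^\perp$, and the components $u^\dagger$ and $W'$ of $W$ along $e$ and $e^\perp$. The shift $h\mapsto h_t$ preserves Lebesgue measure, so
\[
dh\,dW\propto|\det(a-h')|^\beta\,da\,de\,dh'\,dW'\,du .
\]
Put $\kappa=i-t$, $J'=h'+\kappa W'W'^\dagger$ and $G=W'^\dagger(a-h')^{-1}W'$. By the Schur complement formula, the eigenvalue of $h+iWW^\dagger=h_t+\kappa WW^\dagger$ near $a$ is a smooth function with
\[
z_0=a+\kappa\,u^\dagger(1-\kappa G)^{-1}u+O(|u|^4),\qquad \im z_0=u^\dagger|1-\kappa G|^{-2}u+O(|u|^4).
\]
The other eigenvalues tend to those of $J'$ as $u\to0$. Substitute $u=\sqrt\delta\,\tilde u$. Then $\tilde u$ stays bounded, and the change-of-variables principle applies. The ellipsoid $\tilde u^\dagger|1-\kappa G|^{-2}\tilde u\le y$ has volume proportional to $y^{\beta M/2}|\det(1-\kappa G)|^\beta$, and
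\[
|\det(a-h')|^\beta\,|\det(1-\kappa G)|^\beta=|\det(a-J')|^\beta .
\]
After the shift of $h'$ is undone, the limiting measure no longer involves $t$. A partition of unity on the compact set then gives (\ref{edge}).

We can now estimate the rank. Multiplying rows or columns by nonzero factors does not change it. Also, minors that vanish almost everywhere still do so after a limit in measure. By (\ref{short}), $D(L)$ is therefore at least the corresponding rank for the functions $p_n$. We may bound the latter from below by applying (\ref{edge}) to any of the points.

Let $\beta=1$, and send all the $\zeta_a$ to real points $x_a$. The factors $p_{|S|}(z_S)$ are positive almost everywhere and can be removed from the columns. This leaves the matrix
\begin{equation}\label{sqrt}
\Big[\prod_{j\in S}\sqrt{(x_a-z_j)(x_a-\bar z_j)}\Big]_{a,S}.
\end{equation}
For distinct $z_j$ these $2^L$ functions of $x$ are linearly independent. Indeed, analytic continuation around $z_j$ changes the sign of exactly those with $j\in S$, so they transform by distinct characters of $\{\pm1\}^L$. The determinant of (\ref{sqrt}) is thus a nonzero analytic function of the $x_a$. We conclude that $D(L)=2^L$, and (A) is proved.

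This also explains why the closed system behaves differently. For real $z_j$ the products in (\ref{sqrt}) are piecewise polynomials, and they span at most $(L+1)^2$ dimensions. The branch points appear only when the levels acquire widths.

Let now $\beta=4$. Keep the $\zeta_a$ complex, and send $z_1,\dots,z_L$ to real points $x_1,\dots,x_L$, one after another. By (\ref{edge}) the columns become, up to constants, $p_1(\zeta)\prod_{j\in S}|\zeta-x_j|^4$. Let $\mathcal V_L$ be the span of the polynomials
\[
\prod_{j\in S}\ell_j^2,\qquad \ell_j=(\zeta-x_j)(\bar\zeta-x_j),
\]
and let $d_L$ be its dimension for generic $x_j$. Then $D(L)\ge d_L$. We claim that
\begin{equation}\label{dim}
d_{L+1}\ge d_L+4(L-2)\quad\text{for }L\ge3,\qquad\text{so that}\quad d_L\ge2L^2-O(L).
\end{equation}

Treat $\zeta$ and $\bar\zeta$ as independent variables, and substitute $\bar\zeta=x_{L+1}+\varepsilon$ with $\varepsilon^2=0$. This annihilates the subspace $\ell_{L+1}^2\mathcal V_L$ of $\mathcal V_{L+1}$, which has dimension $d_L$. It remains to show that the image of $\mathcal V_L$ generically has dimension at least $4(L-2)$. One special choice of the $x_j$ suffices for this.

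Take $x_{L+1}=2$, three of the other $x_j$ equal to $1$, and the remaining $L-3$ equal to $0$. In the variable $s=\zeta(1+\varepsilon/2)$ the image contains
\[
s^{2l}\big[(s-1)^2+\varepsilon(s-1)(s-2)\big]^k,\qquad0\le l\le L-3,\quad0\le k\le3 .
\]
A linear relation among these elements gives a polynomial of degree at most three, with coefficients in $\mathbb C[s^2]$, which has $(s-1)^2$ as a double root. Replacing $s$ by $-s$ shows that $(s+1)^2$ is a double root too. The polynomial is therefore zero. This proves (\ref{dim}) and the first part of (B).

For $M\ge2$ we need $p_2$ explicitly. A $2\times2$ quaternion Hermitian matrix is a real multiple of the identity plus a real combination of five anticommuting involutions. Let $(h_0,\mathbf a)$ and $(t,\mathbf b)$ in $\mathbb R\times\mathbb R^5$ be these coordinates for $h$ and $WW^\dagger$. The Wishart formula gives $WW^\dagger$ the density ${\rm const}\cdot(t^2-|\mathbf b|^2)^{2M-3}$ on $|\mathbf b|<t$. The eigenvalues of $h+iWW^\dagger$ are $z_{1,2}=h_0+it\pm v$, where
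\[
v^2=(v_1+iv_2)^2=|\mathbf a|^2-|\mathbf b|^2+2i\,\mathbf a\cdot\mathbf b .
\]
Put $s=|\mathbf b|^2$. At fixed $v^2$, the integral over $\mathbf a$ is proportional to $s^{-3/2}(s+v_1^2)(s-v_2^2)_+$, while $d\mathbf b\propto s^{3/2}ds$. Passing from $v^2$ to $v$ contributes a factor $|v|^2$. Since $t^2-v_2^2=y_1y_2$, we find
\begin{align}\label{p2}
p_2&\propto|v|^2\int_{v_2^2}^{t^2}ds\,(t^2-s)^{2M-3}(s+v_1^2)(s-v_2^2)\nonumber\\
&\propto(y_1y_2)^{2M-1}|z_1-z_2|^2\Big(|z_1-z_2|^2+\frac{4y_1y_2}{M}\Big).
\end{align}

Now send only $z_1,\dots,z_{L-1}$ to the real axis. After division of the rows by $p_1(\zeta)\propto(\im\zeta)^{2M-1}$, the columns span $\mathcal V_{L-1}+f\mathcal V_{L-1}$, where
\[
f(\zeta)=|\zeta-z_L|^2\big(|\zeta-z_L|^2+4y_L\im\zeta/M\big).
\]
Every element of $\mathcal V_{L-1}$ is even in $\im\zeta$. The odd part of $f$ is
\[
-4\Big(1-\frac1M\Big)y_L\im\zeta\,\big[(\re\zeta-x_L)^2+(\im\zeta)^2+y_L^2\big],
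\]
which is nonzero for $M\ge2$. The sum of the two spaces is therefore direct, and $D(L)\ge2d_{L-1}\ge4L^2-O(L)$. Together with (\ref{upper}) this completes the proof of (B).

It remains to treat $\beta=4$ with $M=1$. Here $r$ is a number, and (\ref{roots}) gives $|r|^2=(g-1)/(g+1)$. Its phase does not affect the law of the resonances, since $e^{i\phi}\Theta$ and $\Theta$ have the same law. Let $U$ belong to the circular symplectic ensemble. Let $s\in(0,1)$ be independent of $U$, with $s^2$ following the beta distribution with parameters $(\alpha+1,2N)$. By the formula of Killip and Kozhan for non-ideal coupling \cite{KK}, the eigenvalues $q_j$ of $(P^\perp+sP)U$ have joint density proportional to
\begin{equation}\label{kk}
|\Delta(q)|^2\prod_{j,k=1}^N(1-q_j\bar q_k)\prod_{j=1}^N|q_j|^{2\alpha}.
\end{equation}
By (\ref{thetaN}) these eigenvalues are the solutions of $\Theta_N=-s$. Choose $\alpha=(g-1)N$. Then $s\to|r|$ in probability, and the points $z_j$ defined by $q_j=e^{2iz_j/N}$ converge to our process.

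In the variables $z_j$, on the half-strip $|x|<\pi N/2$, the density (\ref{kk}) is proportional to
\[
e^{-4g_N\sum_jy_j}\prod_{1\le a<b\le2N}\sin\frac{\xi_a-\xi_b}{N}\ \propto\ e^{-4g_N\sum_jy_j}\det\big[e^{2it\xi_a}\big]_{t,a}.
\]
Here $g_N=g+\frac1{2N}$, and $t$ runs over $\pm\frac1{2N},\pm\frac3{2N},\dots,\pm\frac{2N-1}{2N}$. A density of this form has Pfaffian correlation functions \cite{Rains}, as in the quaternion Ginibre ensemble \cite{Kanz}. They equal $e^{-4g_N\sum y_j}\Pf[k_N(\xi_a,\xi_b)]$, where $k_N(\xi,\xi')=\sum_{t,t'}(\mathsf A^{-1})_{t't}\,e^{2it\xi+2it'\xi'}$ and
\[
\mathsf A_{tt'}=\int\! d^2z\;e^{-4g_Ny}\big(e^{2itz+2it'\bar z}-e^{2it\bar z+2it'z}\big)=-\frac{\pi Nt}{2(g_N^2-t^2)}\,\delta_{t,-t'} .
\]
Therefore
\[
k_N(\xi,\xi')=\frac{4}{\pi iN}\sum_{t>0}\frac{g_N^2-t^2}{t}\,\sin2t(\xi-\xi').
\]
These Riemann sums converge locally uniformly to the kernel in (\ref{pf}). In particular, all moments of local counts stay bounded, so the correlation functions converge to those of the limit process. This proves (C). As a check, integrating $R_1$ over $y$ returns the level density $1/\pi$.

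In conclusion, we have determined when the bulk resonances of a time-reversal invariant Gaussian Hamiltonian with finitely many open channels are generated by a kernel. The result of \cite{FK} has exactly one Pfaffian counterpart, the symplectic class with a single channel. In the orthogonal class the rank $D(L)$ takes its largest possible value $2^L$ for all couplings, whereas a determinant or Pfaffian with a kernel of fixed size allows only polynomial growth. Our bounds concern finite sums of products, and they do not exclude integral representations of the $\sigma$-model type. We have not treated partially broken time-reversal invariance, or the limit of infinitely many channels.

\end{document}
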